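\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand\N{\mathbb{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Optimal Buffer Lengths in Heterogeneous Server Clusters:\\ Monotonicity Beyond Two Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of buffer slots must be shared among servers of unequal speeds. Jobs arrive according to a Poisson process, and each takes a free slot chosen uniformly at random, or is lost if there is none. For two servers, van der Boor and Comte proved that the allocation minimizing the loss probability is monotonic in the arrival rate. For larger clusters, they conjectured that the total optimal buffer length of the $n$ fastest servers is nonincreasing, for every~$n$. We prove a stronger statement, for any number of servers and any speeds: between two arrival rates, each server whose optimal buffer shrinks at the higher rate is strictly faster than each server whose optimal buffer grows. We also study the allocation minimizing the mean response time, for which monotonicity had been observed numerically. We prove that it is monotonic with two servers, and we give a counterexample for each number of servers from four upward.
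\end{abstract}

{\noindent\small\textbf{\textit{Keywords---}} Load balancing, buffer allocation, product-form queueing model, majorization, Erlang loss system\par}

\section{Introduction} \label{sec:introduction}

A dispatcher that sends each job to a free buffer slot chosen at random needs no information on the speeds of the servers. These speeds can still be taken into account when the cluster is dimensioned, because a server with a longer buffer attracts more jobs. The best way to share a given number of slots depends on the demand, which is rarely known precisely. It is therefore useful to know in which direction the optimal allocation moves when the demand grows.

Van der Boor and Comte~\cite{BC21} answered this question for the loss probability in a cluster of two servers. The optimal buffer lengths are roughly proportional to the speeds in low traffic and roughly equal in heavy traffic, and the buffer of the faster server never grows in between~\cite[Theorems~1--3]{BC21}. With more servers, their computations show that an individual buffer may both grow and shrink. They conjectured that the total buffer length of the $n$ fastest servers is nevertheless nonincreasing for each~$n$, and they reported the same numerical behavior for the mean response time~\cite[Section~8]{BC21}. In this paper, we prove their conjecture on the loss probability in a stronger form, and we show that its counterpart for the mean response time is false in general.

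\paragraph*{Related work on insensitive load balancing}

The algorithm belongs to the class studied by Bonald, Jonckheere, and Prouti\`ere~\cite{BJP04}, whose performance under processor-sharing depends on the job size distribution only through its mean. A token-based implementation is given in~\cite{C19}, and many-server asymptotics, mainly for identical servers, are derived in~\cite{JP18}. Other algorithms for heterogeneous servers have recently been analyzed in diffusion limits~\cite{BMT26}. To our knowledge, the best previous results on our question are those of~\cite{BC21}. Besides the two-server theorem, Section~7 of that paper sketches an extension to the fastest and the slowest servers of a larger cluster, based on moving one slot between two servers. The main difficulty that we have to overcome is that the optimum may change by several slots at once, possibly in opposite directions.

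\paragraph*{Additional related work on monotonicity}

Deriving the monotonicity of an optimizer from complementarity and single crossing is the approach of Topkis~\cite{T78} and of Milgrom and Shannon~\cite{MS94}. Single crossing is in general destroyed by summation~\cite{QS12}, and we only establish these two properties for moves that satisfy an optimality condition. We start from an integral form of the normalization constant, of the kind introduced by McKenna and Mitra~\cite{MM82}. One of our lemmas refines the fact, due to \"Oner, Kiesm\"uller, and van Houtum~\cite{OKH09}, that the load carried by the last server of an Erlang loss system increases with the offered load. Our two-server result on the mean response time follows the two-step plan of~\cite[Section~6]{BC21}, carried out with sign-change arguments from total positivity~\cite{K68}.

\paragraph*{Contributions}

Our main result, Theorem~\ref{theo:loss}, concerns the loss probability and holds for any number of servers, any speeds, and any overall buffer length. It states that, when the arrival rate increases by any amount, each server that loses slots is strictly faster than each server that gains slots. This implies the conjecture of~\cite{BC21}, and it also excludes changes such as $(-1,+1,-1,+1)$, which the conjecture allows. We then consider the mean response time. Theorem~\ref{theo:two} proves monotonicity for two servers, a question left for future work in~\cite{BC21}. Theorem~\ref{theo:four} shows that, with four or more servers and suitable speeds, even the buffer of the fastest server can grow with the arrival rate. We do not settle the case of the mean response time with three servers.

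\paragraph*{Organization of the paper}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:slots} decomposes the normalization constant into the contributions of individual slots. The loss probability is treated in Section~\ref{sec:loss} and the mean response time in Section~\ref{sec:time}. Section~\ref{sec:ccl} concludes, and the appendix contains the proofs of the intermediate results.

\section{Heterogeneous server cluster} \label{sec:model}

We write $\N = \{0,1,2,\ldots\}$, $|x| = \sum_i x_i$, and $(k)_n = k(k-1)\cdots(k-n+1)$, with $(k)_0 = 1$.

\subsection{Queueing model}

The model is that of~\cite{BC21}. There are $N \ge 2$ servers, with speeds $\mu_1 \ge \ldots \ge \mu_N > 0$. The buffer of server~$i$ has $\ell_i \in \N$ slots and holds all jobs assigned to this server, including those in service. Jobs arrive according to a Poisson process with rate $\lambda > 0$, and their sizes are independent and exponential with unit mean. Let $x_i$ be the number of free slots at server~$i$. An arriving job joins server~$i$ with probability $x_i/|x|$ if $x \neq 0$, and it is lost otherwise. The stationary distribution is~\cite[Section~7]{BC21}
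\begin{align} \label{eq:stationary}
	\pi(x) = \frac{|x|!}{G(\lambda,\ell)} \prod_{i=1}^N \frac{(\mu_i/\lambda)^{x_i}}{x_i!},
	\quad x \in \N^N, \ x \le \ell,
\end{align}
where $G(\lambda,\ell)$ is the normalization constant. By the PASTA property and Little's law, the loss probability and the mean response time are
\begin{align} \label{eq:metrics}
	\beta(\lambda,\ell) &= \frac1{G(\lambda,\ell)},
	&
	\Delta(\lambda,\ell) &= \frac{\sum_{x \le \ell} (|\ell| - |x|)\, \pi(x)}{\lambda (1 - \beta(\lambda,\ell))}.
\end{align}

\subsection{Problem statement}

Fix the overall buffer length $L \ge 1$. An \emph{allocation} is a vector $\ell \in \N^N$ with $|\ell| = L$. It is \emph{loss-optimal} at~$\lambda$ if it minimizes $\beta(\lambda,\cdot)$ among all allocations, and \emph{time-optimal} at $\lambda$ if it minimizes $\Delta(\lambda,\cdot)$. Servers of equal speed are interchangeable, so we adopt the convention that optimal allocations satisfy
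\begin{align} \label{eq:convention}
	\ell_i \ge \ell_{i+1} \quad \text{whenever } \mu_i = \mu_{i+1}.
\end{align}
No other tie-breaking rule is used. Our goal is to compare allocations that are optimal at different arrival rates. We write $\ell \succeq \ell'$ if
\begin{align*}
	\ell_1 + \ldots + \ell_n \ge \ell'_1 + \ldots + \ell'_n \quad \text{for each } n \in \{1,\ldots,N\}.
\end{align*}
The conjecture of~\cite{BC21} is that the loss-optimal allocation is nonincreasing in $\lambda$ for this partial order.

\section{Slot-by-slot analysis} \label{sec:slots}

\subsection{Normalization constant}

Let $E_k(z) = \sum_{n=0}^k z^n/n!$. Substituting $n!\,\lambda^{-n} = \lambda \int_0^\infty e^{-\lambda t} t^n \, dt$ into~\eqref{eq:stationary} gives
\begin{align} \label{eq:integral}
	G(\lambda,\ell) = \lambda \int_0^\infty e^{-\lambda t} \prod_{i=1}^N E_{\ell_i}(\mu_i t) \, dt.
\end{align}
For $k \ge 1$, let $R_k = E_k/E_{k-1}$. We have
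\begin{align} \label{eq:R}
	\frac1{R_k(z) - 1} = \sum_{n=1}^k (k)_n z^{-n}, \quad z > 0,
\end{align}
so that $R_k(z)$ is strictly increasing in $z$ and strictly decreasing in~$k$.

A \emph{slot} is a pair $a = (i,k) \in \{1,\ldots,N\} \times \{1,\ldots,L\}$. Its \emph{rank} is $k(a) = k$ and its \emph{speed} is $\mu(a) = \mu_i$. A \emph{selection} is any set $A$ of $L$ slots. We define
\begin{align*}
	F_a(t) &= R_{k(a)}(\mu(a)\, t),
	&
	F_A &= \prod_{a \in A} F_a,
	&
	G(\lambda,A) &= \lambda \int_0^\infty e^{-\lambda t} F_A(t) \, dt.
\end{align*}
We identify an allocation $\ell$ with the selection $\{(i,k) : k \le \ell_i\}$. The product $F_A$ then telescopes, and the definition of $G$ agrees with~\eqref{eq:integral}. A general selection may skip ranks and has no queueing interpretation, but allowing such selections does not change the optimum.

\begin{lemma} \label{lem:selection}
	(a) An allocation $\ell$ that is loss-optimal at $\lambda$ maximizes $G(\lambda,\cdot)$ among all selections, and it satisfies $\ell_1 \ge \ldots \ge \ell_N$.

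	(b) Let $A$ and $B$ be loss-optimal allocations, possibly at different arrival rates. If $a \in A \setminus B$ and $b \in B \setminus A$, then $a$ and $b$ have different ranks, and the one of higher rank has strictly higher speed.
\end{lemma}

\begin{proof}
	Say that $a$ \emph{dominates} $b$ if $k(a) \le k(b)$ and $\mu(a) \ge \mu(b)$, with at least one strict inequality. In this case $F_a > F_b$ on $(0,\infty)$ by~\eqref{eq:R}. Hence a maximizing selection that contains $b$ also contains every slot that dominates~$b$. In particular, it is an allocation, which proves the first claim of~(a). The second claim follows from the same closure property and~\eqref{eq:convention}.

	In~(b), the closure properties of $A$ and $B$ show that neither slot dominates the other. The two slots cannot have both the same rank and the same speed either: by~\eqref{eq:convention}, the one with the smaller server index would belong to $A \cap B$. This leaves only the stated possibility.
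\end{proof}

\subsection{Promotions}

A \emph{promotion} is a pair of slots $u = (b,a)$ with $k(b) < k(a)$. It represents the replacement of $b$ by~$a$, which multiplies the integrand by $r_u = F_a/F_b$. The function $r_u$ is rational, positive, and bounded on $[0,\infty)$, and $r_u(0) = 1$. The next lemma, proven in Appendix~\ref{app:promotion}, says that it crosses the level~$1$ at most once and keeps increasing afterwards.

\begin{lemma} \label{lem:promotion}
	For each promotion $u$, there is $\tau_u \in (0,\infty]$ such that $r_u < 1$ on $(0,\tau_u)$, while $r_u$ is at least~$1$ and increasing on $[\tau_u,\infty)$.
\end{lemma}

A set $U$ of promotions is \emph{applicable} to a selection $C$ if no slot appears in two of its elements, and if $b \in C$ and $a \notin C$ for each $(b,a) \in U$. Performing all these replacements gives a selection $C^U$, with
\begin{align*}
	F_{C^U} = r_U F_C, \quad \text{where } r_U = \prod_{u \in U} r_u.
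\end{align*}
An applicable set $U$ is \emph{efficient} for $C$ at $\lambda$ if nothing is gained by performing only a part of it, that is,
\begin{align*}
	G(\lambda,C^U) \ge G(\lambda,C^W) \quad \text{for each } W \subseteq U.
\end{align*}
By Lemma~\ref{lem:selection}(a), this holds whenever $C^U$ is loss-optimal at~$\lambda$.

\section{Monotonicity for the loss probability} \label{sec:loss}

We can now state and prove our main result.

\begin{theorem} \label{theo:loss}
	Let $N \ge 2$, $L \ge 1$, and $\mu_1 \ge \ldots \ge \mu_N > 0$. Let $0 < \lambda < \lambda'$, and let $\ell$ and $\ell'$ be loss-optimal at $\lambda$ and $\lambda'$, respectively, with convention~\eqref{eq:convention}. Then, for all servers $i$ and $j$,
	\begin{align} \label{eq:separation}
		\ell'_i < \ell_i \ \text{ and } \ \ell'_j > \ell_j
		\quad \Longrightarrow \quad \mu_i > \mu_j.
	\end{align}
	In particular, $\ell \succeq \ell'$. Moreover, there are at most $(N-1)L/2$ arrival rates at which the loss-optimal allocation is not unique, and this allocation is constant on each interval that contains none of them.
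\end{theorem}

The proof uses two properties of efficient sets, both established in Appendix~\ref{app:efficient}. The first describes the effect of the arrival rate, and the second shows that two efficient sets reinforce each other.

\begin{proposition} \label{prop:rate}
	Let $U \neq \emptyset$ be efficient for $C$ at $\lambda_0$. Then $G(\lambda,C^U) > G(\lambda,C)$ for each $\lambda \in (0,\lambda_0)$. If in addition $G(\lambda_0,C^U) = G(\lambda_0,C)$, then $G(\lambda,C^U) < G(\lambda,C)$ for each $\lambda > \lambda_0$.
\end{proposition}

\begin{proposition} \label{prop:complement}
	Let $U$ and $V$ be disjoint nonempty sets of promotions such that $U \cup V$ is applicable to~$C$. If $U$ and $V$ are both efficient for $C$ at $\lambda_0$, then
	\begin{align*}
		G(\lambda_0,C^{U \cup V}) > \max \left\{ G(\lambda_0,C^U),\, G(\lambda_0,C^V) \right\}.
	\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo:loss}]
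	We first study ties, then deduce that $\ell \succeq \ell'$, and finally strengthen this into~\eqref{eq:separation}.

	\paragraph*{Step 1 (ties)}
	Let $A \neq B$ be loss-optimal at the same rate $\lambda_0$. Pair the slots of $A \setminus B$ with those of $B \setminus A$ in any way. By Lemma~\ref{lem:selection}(b), each pair, ordered by rank, is a promotion. Let $C$ consist of $A \cap B$ and of the lower-ranked slot of each pair. Let $U$ be the set of pairs whose higher-ranked slot is in~$A$, and let $V$ be the set of the other pairs. Then $U \cup V$ is applicable to $C$, and we have $C^U = A$ and $C^V = B$. In particular, $U$ and $V$ are efficient for $C$ at~$\lambda_0$.

	If both sets were nonempty, Proposition~\ref{prop:complement} would contradict Lemma~\ref{lem:selection}(a). Up to exchanging $A$ and $B$, we may thus assume that $V = \emptyset$, so that $C = B$ and $A = B^U$. By Lemma~\ref{lem:selection}(b), each promotion in $U$ moves a slot to a strictly faster server, hence $A \succeq B$. By Proposition~\ref{prop:rate}, $A$ is strictly better than $B$ at each rate below $\lambda_0$ and strictly worse at each rate above~$\lambda_0$.

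	\paragraph*{Step 2 (partial sums)}
	Step~1 shows that the loss-optimal allocations at any rate $\lambda_0$ form a chain for~$\succeq$. As $G$ is continuous in the arrival rate and there are finitely many allocations, only members of this chain can be loss-optimal near $\lambda_0$. By Step~1 again, the largest member is the unique optimum just below $\lambda_0$, and the smallest member is the unique optimum just above $\lambda_0$.

	Consequently, the rates at which a tie occurs have no accumulation point in $(0,\infty)$. The optimum is locally constant away from these rates, and it decreases for $\succeq$ at each of them. This proves that $\ell \succeq \ell'$. For a loss-optimal allocation, the integer $\sum_{n=1}^{N-1} (\ell_1 + \ldots + \ell_n)$ lies between $(N-1)L/2$ and $(N-1)L$, because $\ell_1 \ge \ldots \ge \ell_N$. It drops at each tie, so ties occur at no more than $(N-1)L/2$ rates.

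	\paragraph*{Step 3 (separation)}
	Let $A$ and $A'$ be the selections associated with $\ell$ and $\ell'$. List the slots of $A \setminus A'$ as $a_1,\ldots,a_p$ and those of $A' \setminus A$ as $b_1,\ldots,b_p$, both by nondecreasing server index. Since $\ell \succeq \ell'$, the server index of $a_n$ is at most that of $b_n$. Thus $\mu(a_n) \ge \mu(b_n)$, and Lemma~\ref{lem:selection}(b) gives $k(b_n) < k(a_n)$ for each~$n$.

	Suppose that~\eqref{eq:separation} fails, so that $\mu(a_m) \le \mu(b_q)$ for some $m$ and~$q$. Lemma~\ref{lem:selection}(b) gives $k(a_m) < k(b_q)$. Therefore $m \neq q$ and
	\begin{align*}
		k(b_m) < k(a_m) < k(b_q) < k(a_q).
	\end{align*}
	Consider the selection $C = (A' \setminus \{b_q\}) \cup \{a_m\}$ and the sets of promotions
	\begin{align*}
		U &= \{(a_m,b_q)\},
		&
		V &= \{(b_m,a_q)\} \cup \{(b_n,a_n) : n \neq m, q\}.
	\end{align*}
	Their union is applicable to $C$, and we have $C^U = A'$ and $C^V = A$. Hence $V$ is efficient for $C$ at $\lambda$, and $U$ is efficient for $C$ at $\lambda'$. Proposition~\ref{prop:rate} yields $G(\lambda,C^U) > G(\lambda,C)$. As $U$ has a single element, it is then also efficient for $C$ at~$\lambda$. Proposition~\ref{prop:complement} now gives $G(\lambda,C^{U \cup V}) > G(\lambda,A)$, which contradicts Lemma~\ref{lem:selection}(a).
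\end{proof}

\section{Mean response time} \label{sec:time}

\subsection{Cluster of two servers} \label{subsec:two}

With two servers, the monotonicity observed numerically in~\cite[Section~8.1]{BC21} always holds.

\begin{theorem} \label{theo:two}
	Let $N = 2$, $L \ge 1$, and $\mu_1 > \mu_2$. If $0 < \lambda < \lambda'$ and if $\ell$ and $\ell'$ are time-optimal at $\lambda$ and $\lambda'$, respectively, then $\ell_1 \ge \ell'_1$.
\end{theorem}

We choose the time unit so that $\mu_1 + \mu_2 = 1$. Consider a lattice path that starts from the origin and takes independent steps, equal to $(1,0)$ with probability $\mu_1$ and to $(0,1)$ with probability $\mu_2$. Let $p_n(\ell)$ be the probability that it lies in $\{x : x \le \ell\}$ after $n$ steps. Then $p_0(\ell) = 1$, $p_n(\ell) > 0$ for $n \le L$, and $p_{L+1}(\ell) = 0$. By~\eqref{eq:stationary} and~\eqref{eq:metrics}, a time-optimal allocation minimizes
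\begin{align} \label{eq:alpha}
	\alpha(\lambda,\ell) = \lambda \Delta(\lambda,\ell)
	= \frac{\sum_{n=0}^L (L-n)\, p_n(\ell) \lambda^{-n}}{\sum_{n=1}^L p_n(\ell) \lambda^{-n}}.
\end{align}
To compare $\ell$ with another allocation $\tilde\ell$, let
\begin{align*}
	\gamma_n &= \frac{p_n(\tilde\ell)}{p_n(\ell)}, \quad 0 \le n \le L,
	&
	K_n(\lambda) &= \sum_{i=n+1}^L \big(i - L + \alpha(\lambda,\ell)\big)\, p_i(\ell) \lambda^{-i}, \quad 0 \le n < L.
\end{align*}
Equation~\eqref{eq:alpha} says that $K_0(\lambda) = L$. Since $\gamma_0 = 1$, a summation by parts gives
\begin{align} \label{eq:compare}
	\big(\alpha(\lambda,\ell) - \alpha(\lambda,\tilde\ell)\big) \sum_{i=1}^L p_i(\tilde\ell) \lambda^{-i}
	= \sum_{i=1}^L \big(i - L + \alpha(\lambda,\ell)\big) \gamma_i\, p_i(\ell) \lambda^{-i} - L
	= \sum_{n=0}^{L-1} (\gamma_{n+1} - \gamma_n) K_n(\lambda).
\end{align}
We call a finite sequence \emph{U-shaped} if it is nonincreasing up to some index and nondecreasing from this index on. The following three lemmas are proven in Appendix~\ref{app:two}.

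\begin{lemma} \label{lem:interval}
	For each $\lambda > 0$ and each real $d$, the set of $k \in \{0,\ldots,L\}$ such that $\alpha(\lambda,(k,L-k)) < d$ is a (possibly empty) interval of integers.
\end{lemma}

\begin{lemma} \label{lem:kernel}
	Each $K_n(\lambda)$ is positive. If $\lambda < \lambda'$, then $K_n(\lambda)/K_n(\lambda')$ is strictly increasing in~$n$.
\end{lemma}

\begin{lemma} \label{lem:shape}
	Let $\ell = (k,j)$.
	(a) If $k < j$ and $\tilde\ell = (j,k)$, then $(\gamma_n)$ is nondecreasing and not constant.
	(b)~If $k \ge j \ge 1$ and $\tilde\ell = (k+1,j-1)$, then $(\gamma_n)$ is U-shaped and not constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:two}]
	Write $\ell = (k,j)$. If $k < j$, then~\eqref{eq:compare} and Lemmas~\ref{lem:kernel} and~\ref{lem:shape}(a) show that $(j,k)$ is strictly better than $\ell$ at~$\lambda$. Hence $k \ge j$.

	Suppose that $k < \ell'_1$. Then $j \ge 1$, and we take $\tilde\ell = (k+1,j-1)$. Since $\alpha(\lambda',\ell') \le \alpha(\lambda',\ell)$, Lemma~\ref{lem:interval} gives $\alpha(\lambda',\tilde\ell) \le \alpha(\lambda',\ell)$. By Lemma~\ref{lem:shape}(b), there is $m$ such that $\gamma_{n+1} - \gamma_n$ is nonpositive for $n < m$ and nonnegative for $n \ge m$, and these differences are not all zero. By Lemma~\ref{lem:kernel}, there is $c > 0$ such that $K_n(\lambda) - c K_n(\lambda')$ is negative for $n < m$ and positive for $n \ge m$. Using~\eqref{eq:compare} at $\lambda'$, we obtain
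	\begin{align*}
		\sum_{n=0}^{L-1} (\gamma_{n+1} - \gamma_n) K_n(\lambda)
		> c \sum_{n=0}^{L-1} (\gamma_{n+1} - \gamma_n) K_n(\lambda') \ge 0.
	\end{align*}
	By~\eqref{eq:compare} at $\lambda$, this contradicts the optimality of~$\ell$.
\end{proof}

\subsection{Clusters of four or more servers}

In larger clusters, the time-optimal allocation can jump between two allocations that are not comparable for~$\succeq$. The example below has low traffic and finely tuned, nearly equal speeds.

\begin{theorem} \label{theo:four}
	Let $N \ge 4$ and $L = 9$. There are speeds $\mu_1 > \ldots > \mu_N > 0$ and arrival rates $\lambda < \lambda'$ such that the unique time-optimal allocation is $(3,3,3,0)$ at $\lambda$ and $(4,2,2,1)$ at $\lambda'$, any further servers receiving no slot. In particular, the time-optimal buffer length of the fastest server can increase with the arrival rate.
\end{theorem}

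\begin{proof}
	We make several allocations tie to first order and separate them at third order.

	\paragraph*{Step 1 (low-traffic expansion)}
	Define $g_n$ and $c_n$, as functions of $\ell$ and of the speeds, by the identity of formal power series
	\begin{align*}
		\prod_{i=1}^N \sum_{n=0}^{\ell_i} (\ell_i)_n \left( \frac{z}{\mu_i} \right)^n
		= \sum_{n=0}^9 g_n z^n
		= \exp\Bigg( \sum_{n \ge 1} \frac{c_n z^n}{n} \Bigg).
	\end{align*}
	Taking logarithms shows that each $c_n$ is \emph{separable}, that is, of the form $\sum_i f_i(\ell_i)$. In particular, $c_1 = \sum_i \ell_i/\mu_i$ and $c_2 = \sum_i \ell_i(\ell_i - 2)/\mu_i^2$. By~\eqref{eq:stationary}, the probability that the cluster contains $n$ jobs is proportional to $m_n \lambda^n/n!$, where $m_n = n!\, g_n/(9)_n$. Explicitly, $m_0 = 1$ and
	\begin{align*}
		m_1 &= \frac{c_1}9,
		&
		m_2 &= \frac{c_1^2 + c_2}{72},
		&
		m_3 &= \frac{c_1^3 + 3c_1c_2 + 2c_3}{504},
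		&
		m_4 &= \frac{c_1^4 + 6c_1^2c_2 + 3c_2^2 + 8c_1c_3 + 6c_4}{3024}.
	\end{align*}
	With $P(\lambda) = \sum_{n=0}^9 m_n \lambda^n/n!$, we have $\Delta = P'(\lambda)/(P(\lambda) - m_9\lambda^9/9!)$. This is a smooth function of $\lambda$ and of the speeds, including at $\lambda = 0$. Locally uniformly in the speeds,
	\begin{align} \label{eq:expansion}
		\begin{aligned}
		\Delta = m_1 &+ (m_2 - m_1^2) \lambda + (m_3 - 3m_1m_2 + 2m_1^3) \frac{\lambda^2}2 \\
		&+ (m_4 - 4m_1m_3 - 3m_2^2 + 12m_1^2m_2 - 6m_1^4) \frac{\lambda^3}6 + O(\lambda^4).
		\end{aligned}
	\end{align}
	If all speeds equal~$1$, then $m_2 - m_1^2 = \sum_i \ell_i(\ell_i - 1)/72$.

	\paragraph*{Step 2 (first order)}
	Take the arrival rate $4\varepsilon$ and the speeds $\mu_i = 1/(1 + \varepsilon\theta_i)$, where $\theta_2 = \theta_3 = 1$, $\theta_i = 4$ for $i \ge 5$, and $(\theta_1,\theta_4)$ is close to $(0,3)$. By~\eqref{eq:expansion}, the function $D_\ell(\varepsilon,\theta_1,\theta_4) = 9(\Delta - 1)/\varepsilon$ extends smoothly to $\varepsilon = 0$, with
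	\begin{align*}
		D_\ell(0,\theta_1,\theta_4) = \sum_{i=1}^N \sum_{k=1}^{\ell_i} (\theta_i + k - 1).
	\end{align*}
	At $(\theta_1,\theta_4) = (0,3)$, the cost $\theta_i + k - 1$ of slot $(i,k)$ is less than~$3$ for exactly seven slots, and it equals~$3$ for the four slots $(1,4)$, $(2,3)$, $(3,3)$, and $(4,1)$. The minimizers of $D_\ell(0,0,3)$ use the former seven slots and two of the latter four. Up to exchanging the identical servers~2 and~3, and omitting the servers $i \ge 5$, they are
	\begin{align*}
		\ell^1 &= (4,3,2,0), & \ell^2 &= (3,3,3,0), & \ell^3 &= (4,2,2,1), & \ell^4 &= (3,2,3,1).
	\end{align*}
	By continuity, no other allocation minimizes $\Delta$ when $\varepsilon > 0$ and $(\varepsilon,\theta_1,\theta_4)$ is close to $(0,0,3)$.

	At $\varepsilon = 0$, we have $D_{\ell^1} - D_{\ell^4} = \theta_1 - \theta_4 + 3$ and $D_{\ell^3} - D_{\ell^2} = \theta_1 + \theta_4 - 3$. The implicit function theorem therefore provides $\theta_1 = O(\varepsilon)$ and $\theta_4 = 3 + O(\varepsilon)$ such that, for small $\varepsilon > 0$,
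	\begin{align} \label{eq:ties}
		\Delta(4\varepsilon,\ell^1) &= \Delta(4\varepsilon,\ell^4),
		&
		\Delta(4\varepsilon,\ell^2) &= \Delta(4\varepsilon,\ell^3).
	\end{align}

	\paragraph*{Step 3 (third order)}
	For a function $f$ of the allocation, let $\square f = f(\ell^1) + f(\ell^4) - f(\ell^2) - f(\ell^3)$. For each server~$i$, the pairs $(\ell^1_i,\ell^4_i)$ and $(\ell^2_i,\ell^3_i)$ coincide up to order, so $\square$ vanishes on separable functions. Let $u = c_1 - 9$, which is $O(\varepsilon)$. Substituting $c_1 = 9 + u$ into~\eqref{eq:expansion}, with $\lambda = 4\varepsilon$, gives
	\begin{align*}
		\Delta = S
		+ \left( \frac1{72} - \frac1{81} \right) \lambda u^2
		+ \left( \frac3{504} - \frac3{648} \right) \frac{\lambda^2}2\, u c_2
		+ \left( \frac3{3024} - \frac3{5184} \right) \frac{\lambda^3}6\, c_2^2
		+ O(\varepsilon^4).
	\end{align*}
	Here $S$ is an affine function of $(u,c_2,c_3,c_4)$ whose coefficients depend only on $\lambda$, so that $\square S = 0$. At $\ell^1,\ldots,\ell^4$, up to $O(\varepsilon)$, the values of $u/\varepsilon$ are $5,6,7,8$ and those of $c_2$ are $11,9,7,5$. Hence
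	\begin{align*}
		\square(u^2) &= 4\varepsilon^2 + O(\varepsilon^3),
		&
		\square(uc_2) &= -8\varepsilon + O(\varepsilon^2),
		&
		\square(c_2^2) &= 16 + O(\varepsilon),
	\end{align*}
	and
	\begin{align*}
		\square\Delta = \left( \frac2{81} - \frac{16}{189} + \frac{40}{567} \right) \varepsilon^3 + O(\varepsilon^4)
		= \frac2{189}\, \varepsilon^3 + O(\varepsilon^4).
	\end{align*}
	Together with~\eqref{eq:ties}, this shows that, for small $\varepsilon > 0$, the minimizers of $\Delta(4\varepsilon,\cdot)$ are exactly $\ell^2$ and~$\ell^3$.

	\paragraph*{Conclusion}
	At $\lambda = 4\varepsilon$, we have $\partial_\lambda \Delta = \sum_i \ell_i(\ell_i - 1)/72 + O(\varepsilon)$, and the main term equals $18/72$ for $\ell^2$ and $16/72$ for $\ell^3$. Fix a small $\varepsilon > 0$, and thereby the speeds. Then $\ell^2$ is the unique minimizer at a rate slightly below $4\varepsilon$, and $\ell^3$ is the unique minimizer at a rate slightly above $4\varepsilon$. These two statements amount to finitely many strict inequalities, so they survive a small perturbation that makes the speeds strictly decreasing.
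\end{proof}

\section{Conclusion} \label{sec:ccl}

In a cluster of any size, an increase in the arrival rate only moves loss-optimal slots from a group of faster servers to a group of strictly slower servers. In particular, if the arrival rate is only known to lie in an interval, the optima at the two endpoints bound the total buffer length of the $n$ fastest servers throughout this interval. For the mean response time, monotonicity holds with two servers and can fail with four or more. Whether it holds for the mean response time with three servers remains open.

\begin{thebibliography}{99}

\bibitem{BJP04}
T.~Bonald, M.~Jonckheere, and A.~Prouti\`ere.
Insensitive load balancing.
In \emph{Proceedings of ACM SIGMETRICS/Performance}, 2004.

\bibitem{BC21}
M.~van der Boor and C.~Comte.
Load balancing in heterogeneous server clusters: Insights from a product-form queueing model.
In \emph{Proceedings of IEEE/ACM IWQoS}, 2021. Numbering as in arXiv:2109.00868.

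\bibitem{BMT26}
B.~B\"uke, A.~Mukhopadhyay, and \"O.~Tekin.
Load balancing with individually heterogeneous servers.
arXiv:2607.13748, 2026.

\bibitem{C19}
C.~Comte.
Dynamic load balancing with tokens.
\emph{Computer Communications}, 144, 2019.

\bibitem{JP18}
M.~Jonckheere and B.~J. Prabhu.
Asymptotics of insensitive load balancing and blocking phases.
\emph{Queueing Systems}, 88, 2018.

\bibitem{K68}
S.~Karlin.
\emph{Total Positivity}, Volume~I.
Stanford University Press, 1968.

\bibitem{MM82}
J.~McKenna and D.~Mitra.
Integral representations and asymptotic expansions for closed Markovian queueing networks: Normal usage.
\emph{Bell System Technical Journal}, 61, 1982.

\bibitem{MS94}
P.~Milgrom and C.~Shannon.
Monotone comparative statics.
\emph{Econometrica}, 62, 1994.

\bibitem{OKH09}
K.~B. \"Oner, G.~P. Kiesm\"uller, and G.~J. van Houtum.
Monotonicity and supermodularity results for the Erlang loss system.
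\emph{Operations Research Letters}, 37, 2009.

\bibitem{QS12}
J.~K.-H. Quah and B.~Strulovici.
Aggregating the single crossing property.
\emph{Econometrica}, 80, 2012.

\bibitem{T78}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26, 1978.

\end{thebibliography}

\appendix

\section*{Appendix}

\section{Proof of Lemma~\ref{lem:promotion}} \label{app:promotion}

For $k \ge 1$ and $z > 0$, let
\begin{align*}
	h &= R_k(z) - 1,
	&
	\eta &= \frac{z R_k'(z)}{R_k(z)},
	&
	y &= k - \frac{z}{R_k(z)}.
\end{align*}
The quantity $k - y = zE_k'(z)/E_k(z)$ is the mean of a Poisson variable with parameter $z$ conditioned to be at most~$k$. Applying $z \frac{d}{dz}$ to this mean gives the variance of the same variable, which therefore equals $(k-y)(1-\eta)$. Together with~\eqref{eq:R}, this shows that $0 < y < k$ and $0 < \eta < 1$. As $R_k$ is rational and $R_k(z) \sim z/k$, we have $y \to 0$ and $\eta \to 1$ when $z \to \infty$. Moreover, $zE_{k-1}'(z)/E_{k-1}(z) = z - kh$ and $z = (1+h)(k-y)$, so that
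\begin{align*}
	\eta = (k - y) - (z - kh) = hy.
\end{align*}
By~\eqref{eq:R}, the map $z \mapsto h$ is an increasing diffeomorphism of $(0,\infty)$. We take $h$ as the variable, and we write $\eta_k(h)$ and $y_k(h)$ when the rank matters. From $z\, dh/dz = (1+h)\eta$ and $z\, dy/dz = -(k-y)(1-\eta)$, we obtain
\begin{align} \label{eq:ode}
	\frac{dy}{dh} &= - \frac{k-y}{1+h} \left( \frac1{hy} - 1 \right),
	&
	(1+h)\, \eta\, \frac{d\eta}{dh} &= \eta + \frac{\eta^2}h - kh(1-\eta).
\end{align}
We will use the following elementary fact twice: if a smooth function has a negative derivative at each of its zeros and is nonpositive at $h_0$, then it is negative on $(h_0,\infty)$.

\paragraph*{Step 1 ($\eta_k(h)$ increases with $h$)}
Since $\eta$ is the load carried by the last server of an Erlang loss system, this is known from~\cite{OKH09}, but the proof is short. Let $Q(h)$ be the right-hand side of the second equation in~\eqref{eq:ode}. At a zero of $Q$, we have $d\eta/dh = 0$, hence $Q'(h) = -\eta^2/h^2 - k(1-\eta) < 0$. If $Q(h_0) \le 0$ for some $h_0$, then $\eta$ decreases on $(h_0,\infty)$, which is impossible since $\eta < 1$ and $\eta \to 1$. Thus $Q > 0$.

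\paragraph*{Step 2 ($\eta_k(h)$ increases with $k$)}
Let $1 \le j < k$. At any $h$ such that $y_k(h) \le y_j(h)$, we have
\begin{align*}
	k - y_k > j - y_j > 0
	\quad \text{and} \quad
	\frac1{hy_k} - 1 \ge \frac1{hy_j} - 1 > 0,
\end{align*}
so that $(y_k - y_j)'(h) < 0$ by~\eqref{eq:ode}. If such an $h$ existed, then $y_k - y_j$ would be negative and decreasing beyond it, whereas it tends to zero. Therefore $y_k > y_j$, and so $\eta_k > \eta_j$, on $(0,\infty)$.

\paragraph*{Conclusion}
Let $u = (b,a)$ be a promotion, with $j = k(b) < k(a) = k$. For $t > 0$,
\begin{align*}
	\frac{t\, r_u'(t)}{r_u(t)} = \eta_k(F_a(t) - 1) - \eta_j(F_b(t) - 1).
\end{align*}
By Steps~1 and~2, we have $r_u'(t) > 0$ whenever $r_u(t) \ge 1$. As $t \to 0$, $F_a(t) - 1$ is of order $t^k$ and $F_b(t) - 1$ is of order $t^j$, so $r_u(t) < 1$ for small $t > 0$. The lemma follows with $\tau_u = \inf\{t > 0 : r_u(t) \ge 1\}$. \qed

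\section{Proofs of Propositions~\ref{prop:rate} and~\ref{prop:complement}} \label{app:efficient}

Let $d\nu(t) = \lambda_0 e^{-\lambda_0 t} F_C(t)\, dt$. This is a finite measure on $(0,\infty)$, and $G(\lambda_0,C^W) = \int r_W\, d\nu$ for each applicable set~$W$. For a set $U$ of promotions, let
\begin{align*}
	\bar r_U = \prod_{u \in U} \max(r_u,1).
\end{align*}
By Lemma~\ref{lem:promotion}, this function is continuous, piecewise smooth, bounded, and nondecreasing, with $\bar r_U(0) = 1$. Both propositions follow from the next inequality.

\begin{lemma} \label{lem:tail}
	If $U$ is efficient for $C$ at $\lambda_0$, then $\int_s^\infty \big( r_U(t) - \bar r_U(s) \big)\, d\nu(t) \ge 0$ for each $s \ge 0$.
\end{lemma}

\begin{proof}
	Let $W = \{u \in U : \tau_u \le s\}$. For $u \in U \setminus W$, we have $r_u \le 1$ on $[0,s]$, and so $r_U \le r_W$ on $[0,s]$. Efficiency gives $\int_0^\infty r_U\, d\nu \ge \int_0^\infty r_W\, d\nu$. It follows that $\int_s^\infty r_U\, d\nu \ge \int_s^\infty r_W\, d\nu$. Finally, Lemma~\ref{lem:promotion} gives $r_W(t) \ge r_W(s) = \bar r_U(s)$ for $t \ge s$.
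\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
	Let $T(s) = \int_s^\infty (r_U - 1)\, d\nu$, so that $T(0) = G(\lambda_0,C^U) - G(\lambda_0,C)$. Lemma~\ref{lem:tail} gives $T \ge 0$. The continuous function $T$ is not identically zero, because $r_U(t) < 1$ for small $t > 0$. Since $T(s) = O(s^L e^{-\lambda_0 s})$ as $s \to \infty$, an integration by parts yields, for each $\lambda > 0$,
	\begin{align*}
		\frac{\lambda_0}{\lambda} \big( G(\lambda,C^U) - G(\lambda,C) \big)
		= - \int_0^\infty e^{(\lambda_0 - \lambda)s}\, T'(s)\, ds
		= T(0) + (\lambda_0 - \lambda) \int_0^\infty e^{(\lambda_0 - \lambda)s}\, T(s)\, ds.
	\end{align*}
	The last integral is positive, and both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complement}]
	Write $r_U - 1 = f - \varphi$ and $r_V - 1 = g - \psi$, where
	\begin{align*}
		f &= \bar r_U - 1, & \varphi &= \bar r_U - r_U, & g &= \bar r_V - 1, & \psi &= \bar r_V - r_V.
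	\end{align*}
	These four functions are bounded and nonnegative. The functions $f$ and $g$ are nondecreasing and vanish at zero. As $U$ and $V$ are nonempty, $\varphi(t)$ and $\psi(t)$ are both positive for small $t > 0$. Lemma~\ref{lem:tail}, applied to~$U$, reads
	\begin{align*}
		\int_s^\infty \varphi\, d\nu \le \int_s^\infty \big( f(t) - f(s) \big)\, d\nu(t).
	\end{align*}
	Multiplying by $g'(s) \ge 0$ and integrating over $s$ gives
	\begin{align*}
		\int g \varphi\, d\nu \le \int \left( f(t) g(t) - \int_0^t f(s) g'(s)\, ds \right) d\nu(t).
	\end{align*}
	We add the inequality obtained by exchanging $U$ and $V$. Since $\int_0^t (fg' + f'g)\, ds = f(t)g(t)$, the result is $\int (g\varphi + f\psi)\, d\nu \le \int fg\, d\nu$. Therefore
	\begin{align*}
		G(\lambda_0,C^{U \cup V}) - G(\lambda_0,C^U) - G(\lambda_0,C^V) + G(\lambda_0,C)
		= \int (f - \varphi)(g - \psi)\, d\nu
		\ge \int \varphi\psi\, d\nu > 0.
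	\end{align*}
	By efficiency, $G(\lambda_0,C^U)$ and $G(\lambda_0,C^V)$ are both at least $G(\lambda_0,C)$, which completes the proof.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:interval}, \ref{lem:kernel}, and~\ref{lem:shape}} \label{app:two}

We use the notation of Section~\ref{subsec:two}. In particular, $\mu_1 > \mu_2$ and $\mu_1 + \mu_2 = 1$.

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
	Let $\omega_0 = -L$ and $\omega_n = (n - L + d) \lambda^{-n}$ for $1 \le n \le L$. By~\eqref{eq:alpha}, we have $\alpha(\lambda,(k,L-k)) < d$ if and only if $\sum_{n=0}^L \omega_n\, p_n(k,L-k) > 0$. Define functions on $\mathbb{Z}$ by $S_{L+1} = 0$ and, for $n = L,\ldots,0$,
	\begin{align*}
		T_n(k) &= \mu_2 S_{n+1}(k) + \mu_1 S_{n+1}(k-1),
		&
		S_n(k) &= T_n(k) + \omega_n \mathbf{1}\{0 \le k \le L-n\}.
	\end{align*}
	Both functions vanish outside $\{0,\ldots,L-n\}$. A point $x$ with $|x| = n$ satisfies $x \le (k,L-k)$ if and only if $0 \le k - x_1 \le L - n$. Unfolding the recursion thus gives $S_0(k) = \sum_{n=0}^L \omega_n\, p_n(k,L-k)$ for $0 \le k \le L$.

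	We show by downward induction on $n$ that $\{S_n > c\}$ is an interval for each $c \ge 0$. This is clear for $n = L+1$. Assume that it holds for $n+1$, and let $c \ge 0$. If $\{S_{n+1} > c\}$ is empty, then so is $\{T_n > c\}$. If it equals $\{k_1,\ldots,k_2\}$, then $\{T_n > c\}$ contains $\{k_1+1,\ldots,k_2\}$ and is contained in $\{k_1,\ldots,k_2+1\}$. Hence $\{T_n > c\}$ is an interval for each $c \ge 0$. Now
	\begin{align*}
		\{S_n > c\} = \{T_n > c - \omega_n\} \cap \{0,\ldots,L-n\},
	\end{align*}
	which is an interval if $\omega_n \le c$. If $\omega_n > c$, then $\omega_n,\ldots,\omega_L$ are all positive, so that $T_n \ge 0$ and the set is $\{0,\ldots,L-n\}$. The lemma is the case $n = 0$ and $c = 0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
	Let $w_i = p_i(\ell) \lambda^{-i}$ and $\xi = L - \alpha(\lambda,\ell)$, so that $K_n = \sum_{i > n} (i - \xi) w_i$. Here and below, the sums stop at $i = L$. If $n \ge \xi$, all terms of $K_n$ are positive. If $n < \xi$, then $K_n \ge K_0 = L$. Thus $K_n > 0$.

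	Let $v = \lambda\, \partial_\lambda \alpha(\lambda,\ell)$ and $\phi(i) = i(i - \xi) - v$, and define
	\begin{align*}
		M_n = -\lambda\, \partial_\lambda K_n = \sum_{i > n} \phi(i) w_i.
	\end{align*}
	Since $K_0$ is constant, $M_0 = 0$. This gives $v \sum_{i \ge 1} w_i = \sum_{i \ge 1} i(i-\xi) w_i = \sum_{n=0}^{L-1} K_n$, and so $v > 0$.

	It suffices to prove that $M_n/K_n$ is strictly increasing in $n$ at each arrival rate, as the claim then follows by integrating $-\partial_\lambda \log K_n$ from $\lambda$ to $\lambda'$. For $1 \le n \le L-1$, we have
	\begin{align*}
		M_n K_{n-1} - M_{n-1} K_n = w_n \sum_{i > n} \chi_i w_i,
	\end{align*}
	where
	\begin{align*}
		\chi_i = (n - \xi)\phi(i) - (i - \xi)\phi(n) = (i - n) \big[ (n - \xi)(i - \xi) + v \big].
	\end{align*}
	If $n \ge \xi$, then $\chi_i > 0$ for each $i > n$. If $n < \xi$, then $\chi_i \le 0$ for each $i \le n$, and $\phi(n) < 0$, so that
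	\begin{align*}
		\sum_{i > n} \chi_i w_i \ge \sum_{i \ge 1} \chi_i w_i = (n - \xi) M_0 - \phi(n) K_0 = -\phi(n) L > 0.
	\end{align*}
	In both cases, $M_n/K_n > M_{n-1}/K_{n-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
	The path leaves $\{x : x \le (k,j)\}$ either by a horizontal step from $x_1 = k$ or by a vertical step from $x_2 = j$. Hence, for $0 \le m \le L$,
	\begin{align*}
		p_{L-m}(\ell) - p_{L-m+1}(\ell) = \frac{\mu_1^{k+1} \mu_2^{j+1}}{k!\, j!}\, (L-m)!\, b_m,
		\quad \text{where }
		b_m = \frac{(k)_m}{\mu_1^{m+1}} + \frac{(j)_m}{\mu_2^{m+1}}.
	\end{align*}
	Define $\tilde b_m$ in the same way from $\tilde\ell$. Up to a positive factor that does not depend on $m$, $\gamma_{L-m}$ equals
	\begin{align*}
		\bar\rho_m = \frac{\sum_{i=0}^m (L-i)!\, \tilde b_i}{\sum_{i=0}^m (L-i)!\, b_i}.
	\end{align*}
	For $m \le \max(k,j)$, we have $b_m > 0$ and we let $\rho_m = \tilde b_m/b_m$. In this range, $\bar\rho_0 = \rho_0$, and $\bar\rho_m$ is an average of $\bar\rho_{m-1}$ and $\rho_m$ with positive weights for $m \ge 1$.

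	\paragraph*{Case (a)}
	For $0 \le m \le j$, we have $\rho_m = (s_m + t_m)/(1 + s_m t_m)$, where $s_m = (k)_m/(j)_m$ and $t_m = (\mu_2/\mu_1)^{m+1}$. These two sequences are nonincreasing with values in $[0,1]$, and $(s+t)/(1+st)$ is nondecreasing in each variable on $[0,1]^2$. Thus $(\rho_m)$ is nonincreasing, and $\rho_1 < 1 = \rho_0$. For $m > j$, we have $b_m = \tilde b_m = 0$. It follows that $(\bar\rho_m)$ is nonincreasing and not constant, which is the claim.

	\paragraph*{Case (b)}
	We first show that $(\rho_m)_{0 \le m \le k}$ is U-shaped. For $0 \le m \le j$, let
	\begin{align*}
		Y_m &= \frac{(k)_m}{(j)_m} \left( \frac{\mu_2}{\mu_1} \right)^{m+1},
		&
		X_m &= \frac{j\, Y_m}{k+1-m}.
	\end{align*}
	Using $(k+1)_m = (k)_m \frac{k+1}{k+1-m}$ and $(j-1)_m = (j)_m \frac{j-m}j$, we find
	\begin{align} \label{eq:rho}
		\rho_m - 1 = \frac{m (X_m - 1)}{j (1 + Y_m)} = \frac{m (X_m - 1)}{j + (k+1-m) X_m},
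		\quad 0 \le m \le j.
	\end{align}
	Since $k \ge j$, the ratios $\frac{Y_{m+1}}{Y_m} = \frac{\mu_2 (k-m)}{\mu_1 (j-m)}$ and $\frac{X_{m+1}}{X_m} = \frac{\mu_2 (k+1-m)}{\mu_1 (j-m)}$ are nondecreasing in~$m$. Hence $(X_m)$ and $(Y_m)$ are log-convex. In particular, $(X_m)$ is convex and $(1 + Y_m)$ is log-convex. As $X_0 < 1$, there is $m^* \le j$ such that $X_m < 1$ for $m \le m^*$, while $X_m$ is at least~$1$ and nondecreasing for $m^* < m \le j$.

	On $\{1,\ldots,m^*\}$, the sequence $1 - \rho_m$ is the product of the positive log-concave sequences $m/j$, $1 - X_m$, and $1/(1+Y_m)$, so it is unimodal. Since $\rho_0 = 1$, the sequence $(\rho_m)$ is U-shaped and at most~$1$ on $\{0,\ldots,m^*\}$. For $m^* < m \le j$, the last expression in~\eqref{eq:rho} is nonnegative, nondecreasing in both $m$ and $X_m$, and less than $m/(k+1-m)$. For $j < m \le k$, we have $\rho_m - 1 = m/(k+1-m)$. Altogether, $(\rho_m)_{0 \le m \le k}$ is U-shaped.

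	Now suppose that $\bar\rho_m > \bar\rho_{m-1}$ for some $1 \le m < k$. Then $\rho_m > \bar\rho_m > \bar\rho_{m-1}$, so $\rho_m$ exceeds an earlier term of the U-shaped sequence. Therefore $\rho_{m+1} \ge \rho_m$, which gives $\bar\rho_{m+1} > \bar\rho_m$. For $m > k$, we have $b_m = 0 \le \tilde b_m$, so that $\bar\rho_m \ge \bar\rho_{m-1}$. Hence $(\bar\rho_m)_{0 \le m \le L}$ is U-shaped, and so is $(\gamma_n)$. Finally, $\gamma_0 = 1$ and $\gamma_j = 1 - \mu_2^j$, so this sequence is not constant.
\end{proof}

\end{document}
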